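# Equilibria in Hilbert spaces with an unknown compact coercivity set

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorems of Ricceri and of Cubiotti and Yao rest on a finite-dimensional compact set which offers a profitable deviation from almost every point. We study what such a set is worth to an algorithm that is not told what it is. We consider 1-Lipschitz variational inequalities in Hilbert spaces whose coercivity set $K$ is an arbitrary compact subset of the unit ball, and we count only evaluations of the operator. A single deterministic algorithm finds an $\varepsilon$-solution with $\exp\big(O((1+w^2/\varepsilon^2)\log(1/\varepsilon))\big)$ evaluations, where $w$ is the Gaussian width of an $\varepsilon/100$-net of $K$. For every $K$ we also prove a lower bound in terms of metric entropy, valid for randomized algorithms that know $K$. The exponents in the two bounds agree up to a logarithmic factor for the class of sets of given width $w\ge C\varepsilon$ and for the class of sets of $m\ge\varepsilon^{-3}$ points. They agree up to a factor $\varepsilon^{o(1)}$ for every set whose entropy has order $\alpha\ge2$. The method extends to generalized games with Lipschitz constraints and Lipschitz marginal utilities.

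**Keywords** Variational inequality · Generalized game · Coercivity · Query complexity · Gaussian width · Metric entropy

## 1 Introduction

Let $H$ be a real Hilbert space with closed unit ball $B$, let $X\subseteq H$ be nonempty, closed and convex, and let $A:X\to H$ be continuous. For $\varepsilon\ge0$, a point $x\in X$ is called an *$\varepsilon$-solution* of the variational inequality associated with $A$ if

$$\langle A(x),x-y\rangle\le\varepsilon\|x-y\|\quad\text{for all}\quad y\in X .$$

For $X=H$ this means $\|A(x)\|\le\varepsilon$. When $-A$ collects the marginal utilities of the players of a concave game, the exact solutions are the Nash equilibria.

If $X$ is not compact, existence requires a coercivity condition. Ricceri [16] used two compact sets $K^{(1)}\subseteq K^{(2)}\subseteq X$, the first one finite-dimensional, such that

$$\max_{y\in K^{(1)}}\langle A(x),x-y\rangle>0\quad\text{for all}\quad x\in X\setminus K^{(2)}. \tag{1}$$

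The condition was carried over to quasi-variational inequalities in [6], and to generalized games without upper semicontinuity by Cubiotti and Yao [5]. The proof in [5] solves the game on finite-dimensional subspaces containing $K^{(1)}$, and that paper closes by asking whether $K^{(1)}$ has to be finite-dimensional.

We say that a nonempty compact set $K\subseteq X$ is a *test set* for $A$ if

$$\max_{y\in K}\langle A(x),x-y\rangle\ge0\quad\text{for all}\quad x\in X. \tag{2}$$

Suppose that $X$ has nonempty interior in an infinite-dimensional affine hull. Then $X\setminus K^{(2)}$ is dense in $X$, so (1) makes $K^{(1)}$ a test set.

For Lipschitz $A$, it is easy to see that the closed convex hull of any test set contains a solution (Sect. 6). In this setting, therefore, the dimension does not matter for existence. On the other hand, whoever can exhibit $K^{(1)}$ already knows where a solution lies. This gives the question of [5] a quantitative form. *Does the mere existence of a test set make a solution accessible, and which measure of size takes the place of the dimension?*

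A test set with one point is a Minty solution, and this case has been studied in depth. The extragradient method needs $O(\varepsilon^{-2})$ evaluations of a Lipschitz operator in any dimension [7]. In $\mathbb R^n$ there are algorithms polynomial in $n$ and $\log(1/\varepsilon)$ [1, 18]. The weak Minty condition [8] relaxes the inequality but keeps a single point. Without any hypothesis, exponentially many evaluations in $n$ are necessary [2, 11, 17], and in infinite dimension approximate solutions may fail to exist [14].

Larger test sets cover much more. For instance, let $A=M+W$, where $M$ is Lipschitz and strongly monotone and $W$ takes its values in a compact set $R$. Let $y(r)$ be the solution for the operator $M+r$. The map $y(\cdot)$ is Lipschitz, and $y(R)$ is a test set, because

$$\langle A(x),x-y\rangle\ge\langle M(y)+W(x),x-y\rangle\ge0\quad\text{for}\quad y=y(W(x)).$$

This set need not be finite-dimensional even when $R$ is a segment, and evaluations of $A$ do not exhibit it.

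We use two measures of size. The *Gaussian width* of a finite set $S$ is

$$w(S):=\mathbb E\max_{y\in S}\langle Z,y\rangle ,$$

where $Z$ is a standard Gaussian vector in any finite-dimensional subspace containing $S$. For an arbitrary set we take the supremum over its finite subsets. For compact $K$ and $t>0$, we put

$$w(K,t):=\inf\{w(S):\ S\subseteq K\ \text{finite},\ K\subseteq S+tB\}.$$

This number is always finite. It is at most $\sqrt d$ if $K\subseteq B$ has affine dimension $d$, and at most $\sqrt{2\log m}$ if $K\subseteq B$ has $m$ points. The *entropy* $\mathcal E(K,t)$ is the logarithm of the largest cardinality of a subset of $K$ whose points are at mutual distance at least $t$.

An algorithm is given $X$ and $\varepsilon$, and evaluates $A$ at adaptively chosen points. Only these evaluations are counted, and no claim is made about the remaining computations. After rescaling, $A$ is 1-Lipschitz and $K\subseteq B$. The letters $c,C$ denote positive absolute constants which may change from line to line. Our main result is the following.

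**Theorem 1.1** *There is a deterministic algorithm with the following property. Let $\varepsilon\in\,]0,1/2]$, let $A:X\to H$ be 1-Lipschitz, and let $K\subseteq X\cap B$ be a test set for $A$. Then the algorithm, which receives no information about $K$, returns an $\varepsilon$-solution after at most*

$$\exp\Big(C\Big(1+\frac{w(K,\varepsilon/100)^2}{\varepsilon^2}\Big)\log\frac1\varepsilon\Big)$$

*evaluations of $A$.*

The bound does not involve the dimension of $H$. For fixed $\varepsilon$, it is polynomial in the number of balls of radius $\varepsilon/200$ needed to cover $K$. The next result applies to each individual compact set.

**Theorem 1.2** *Let $K\subseteq B$ be nonempty and compact, let $X=H$, and let $\varepsilon\in\,]0,1/2]$. Suppose that a randomized algorithm, which may depend on $K$, finds an $\varepsilon$-solution with probability at least $1/2$ for every 1-Lipschitz operator having $K$ as a test set. Then its worst-case number of evaluations is at least*

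$$\frac16\exp\Big(c\,\frac{\mathcal E(\operatorname{co}K,C\varepsilon)}{\log(1/\varepsilon)}\Big)-2 .$$

Given a family $\mathcal K$ of compact subsets of $B$, consider all 1-Lipschitz problems which have a test set in $\mathcal K$. Let $Q(\mathcal K,\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-solution of each of them with probability at least $1/2$.

**Corollary 1.3** *Let $H$ be infinite-dimensional, and let $\varepsilon$ be smaller than a suitable absolute constant.*

(a) *If $\mathcal K$ consists of the sets of Gaussian width at most $w$, where $w\ge C\varepsilon$, then*
$$c\,w^2\varepsilon^{-2}\le\log Q(\mathcal K,\varepsilon)\le C\,w^2\varepsilon^{-2}\log(1/\varepsilon).$$

(b) *If $\mathcal K$ consists of the sets of at most $m$ points, where $m\ge\varepsilon^{-3}$, then*
$$m^{c\,\varepsilon^{-2}}\le Q(\mathcal K,\varepsilon)\le m^{C\varepsilon^{-2}\log(1/\varepsilon)}.$$

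(c) *Let $K\subseteq B$ be any compact set with $\mathcal E(K,t)=t^{-\alpha+o(1)}$ as $t\to0$, where $\alpha\ge2$. If $\mathcal K$ consists of the isometric copies of $K$ in $B$, then*
$$\log Q(\mathcal K,\varepsilon)=\varepsilon^{-\alpha+o(1)}\quad\text{as}\quad\varepsilon\to0.$$

*In each case the lower bound holds for one fixed set which is disclosed to the algorithm.*

In these three regimes, then, not knowing the test set has essentially no effect on the exponent.

We now turn to generalized games, with the notation of [5]. Each player $i\in I=\{1,\dots,N\}$ has a strategy set $X_i$, a utility $p_i$ defined on $X=\prod_iX_i$, and a constraint multifunction $F_i:X_{-i}\to2^{X_i}$. Products carry the maximum norm.

**Theorem 1.4** *Let $L\ge1$ and $\gamma\in\,]0,1/2]$. Assume that for each $i\in I$:*

(i) *$X_i$ is a nonempty closed convex subset of the unit ball of a Hilbert space $H_i$;*

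(ii) *there is an $L$-Lipschitz map $g_i:X\to H_i$, with $\|g_i\|\le1$, such that $p_i(x_{-i},y_i)-p_i(x)\le\langle g_i(x),y_i-x_i\rangle$ for all $x\in X$ and $y_i\in X_i$;*

(iii) *$F_i$ has nonempty closed convex values and is $L$-Lipschitz for the Hausdorff distance.*

*There is a deterministic algorithm which is given only the sets $X_i$, $L$ and $\gamma$, and which generates a list of multistrategies $x$, evaluating at each of them the vectors $g_i(x)$ and the projections of $x_i$ onto $F_i(x_{-i})$. The list has the following property. Let $K_i\subseteq X_i$ be any compact sets such that $K_i$ meets every value of $F_i$, and put $w:=\max_iw(K_i,\gamma/2)$. Then one of the first*

$$\exp\Big(CN\,\frac{w^2+\log 2N}{\gamma^2}\,\log\frac{NL}{\gamma}\Big)$$

*entries $x$ satisfies*

$$\max_{i\in I}\operatorname{dist}(x_i,F_i(x_{-i}))\le2\gamma,\qquad \max_{i\in I}\ \sup_{y_i\in F_i(x_{-i})\cap K_i}\big[p_i(x_{-i},y_i)-p_i(x)\big]\le\gamma. \tag{3}$$

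The second expression in (3) is the one that appears in assumption (viii) of [5, Theorem 1.1]. Suppose that this assumption holds with a margin, in the sense that the expression exceeds $\gamma$ at every $2\gamma$-feasible point outside some target set, such as a set of approximate equilibria. Then the list reaches the target within the stated number of steps.

The main idea is to learn a substitute for the test set. Each evaluation gives a linear inequality for its support function. The algorithm takes a convex body that satisfies the inequalities found so far and is nearly smallest in a Gaussian norm. It then solves the problem approximately on that body, and so obtains a new inequality.

Section 2 collects the tools. Theorem 1.1 is proved in Sect. 3, Theorem 1.2 and Corollary 1.3 in Sect. 4, and Theorem 1.4 in Sect. 5. Section 6 contains some comments on the scope of the results.

## 2 Preliminaries

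We write $\Pi_Y$ for the metric projection onto a closed convex set $Y$. A *polytope* is the convex hull of a nonempty finite set. Its support function is $h_P(u):=\max_{y\in P}\langle u,y\rangle$, so that $w(P)=\mathbb E\,h_P(Z)$. Whenever finitely many polytopes and vectors are involved, $Z$ is a standard Gaussian vector in a finite-dimensional subspace containing all of them. The choice of this subspace does not affect any of our expectations.

We shall use the following standard facts. For (G1)–(G3) see [13, 20].

(G1) *Sudakov's inequality.* One has $t^2\,\mathcal E(P,t)\le C\,w(P)^2$.

(G2) *Dudley's inequality.* If $S\subseteq B$ is finite, then $w(S)\le C\int_0^2\sqrt{\mathcal E(S,t)}\,dt$.

(G3) *Gaussian concentration.* If $P\subseteq B$, then $\operatorname{Var}h_P(Z)\le1$. If $S_1,\dots,S_N\subseteq B$ are finite, then $w(\bigcup_iS_i)\le\max_iw(S_i)+\sqrt{2\log N}$.

(JL) *The Johnson–Lindenstrauss lemma* [12]. For every finite $S\subseteq H$ there is a map $\phi:S\to\mathbb R^D$, with $D\le C\log(2|S|)$, such that $\|s-s'\|\le\|\phi(s)-\phi(s')\|\le2\|s-s'\|$ on $S$.

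(K) *Kirszbraun's theorem* [3]. A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

(HS) *The Hartman–Stampacchia theorem* [10]. If $Y\subseteq H$ is nonempty, compact and convex and $b:Y\to H$ is continuous, there is $z\in Y$ with $\langle b(z),y-z\rangle\le0$ for all $y\in Y$.

Let $0<\delta\le\gamma\le1/2$ and $Y\subseteq B$. We call a map $a:Y\to B$ *$(\gamma,\delta)$-regular* if

$$\|a(x)-a(x')\|\le\gamma\quad\text{whenever}\quad\|x-x'\|\le\delta .$$

The following proposition deals with a known polytope. The combination of (JL) and (K) in its proof is due to Cohen, DeVore, Petrova and Wojtaszczyk [4].

**Proposition 2.1** *For every polytope $P\subseteq B$ there is a set $\mathcal N(P)\subseteq P$, of cardinality at most*

$$\exp\big(C(1+w(P)^2/\gamma^2)\log(1/\delta)\big),$$

*with the following property. For every $(\gamma,\delta)$-regular map $a:P\to B$, some $x\in\mathcal N(P)$ satisfies*

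$$h_P(a(x))\le\langle a(x),x\rangle+6\gamma. \tag{4}$$

*Proof* Let $S$ be a maximal $\gamma$-separated subset of $P$, and take $\phi:S\to\mathbb R^D$ from (JL). By (G1), $D\le C(1+w(P)^2/\gamma^2)$.

By (K), we extend $\phi$ to a 2-Lipschitz map on $H$, and $\phi^{-1}:\phi(S)\to S$ to a 1-Lipschitz map on $\mathbb R^D$. Composing the latter with $\Pi_P$, we get a 1-Lipschitz map $\psi:\mathbb R^D\to P$. The map $\psi\circ\phi$ is 2-Lipschitz and fixes $S$, hence

$$\|\psi(\phi(z))-z\|\le3\gamma\quad\text{for all}\quad z\in P. \tag{5}$$

Let $U$ be a maximal $\delta/2$-separated subset of $\phi(P)$. This set has diameter at most 4, so $|U|\le(1+16/\delta)^D$. Put $\mathcal N(P):=\psi(U)$.

Choose a continuous partition of unity $\{\beta_u\}_{u\in U}$ on $\phi(P)$, subordinate to the open balls of radius $\delta/2$ about the points of $U$. Define

$$b(z):=\sum_{u\in U}\beta_u(\phi(z))\,a(\psi(u)).$$

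Let $z\in P$ be given by (HS). Pick $u$ with $\beta_u(\phi(z))>0$, and put $x:=\psi(u)$. All the points $\psi(u')$ that contribute to $b(z)$ are within $\delta$ of $x$, so $\|a(x)-b(z)\|\le\gamma$. By (5), $\|x-z\|\le4\gamma$. For $y\in P$ we get

$$\langle a(x),y-x\rangle=\langle a(x)-b(z),y-z\rangle+\langle b(z),y-z\rangle+\langle a(x),z-x\rangle\le6\gamma .\qquad\square$$

## 3 The proof of Theorem 1.1

The core of the argument needs no coercivity. It produces one list of points which approximately solves the variational inequality against every set of small width at the same time.

**Proposition 3.1** *Let $Y\subseteq B$ be nonempty and convex. There is a deterministic procedure, depending only on $Y$, $\gamma$ and $\delta$, which evaluates a $(\gamma,\delta)$-regular map $a:Y\to B$ at successive points of $Y$ and has the following property. For every nonempty finite set $S\subseteq Y$, one of the first*

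$$\exp\big(C(1+w(S)^2/\gamma^2)\log(1/\delta)\big)$$

*points $x$ at which $a$ is evaluated satisfies*

$$\max_{y\in S}\langle a(x),y-x\rangle\le8\gamma. \tag{6}$$

Alternating between learning the deviations and solving a fixed point problem is a scheme familiar from no-regret learning [9]. The counting argument below is of perceptron type [15], in an $L^2$ space of support functions (compare [21]). The Gaussian shift in Step 3 is the one used to prove the dual Sudakov inequality [13].

*Proof* We proceed in four steps.

*Step 1- The procedure.* For a linear combination $u$ of support functions of polytopes, put

$$\|u\|_*^2:=(\mathbb E\,u(Z))^2+\gamma^2\operatorname{Var}u(Z).$$

This seminorm comes from an inner product, and

$$\|u\|_*^2\ge\gamma^2\,\mathbb E\,u(Z)^2. \tag{7}$$

Moreover, by (G3), every polytope $P\subseteq B$ satisfies

$$w(P)^2\le\|h_P\|_*^2\le w(P)^2+\gamma^2. \tag{8}$$

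The procedure works in rounds $t=1,2,\dots$. Round $t$ selects a point $x_t$, and we write $a_t:=a(x_t)$. Let $\mathcal A_t$ be the family of all polytopes $P\subseteq Y$ such that

$$h_P(a_s)\ge\langle a_s,x_s\rangle+8\gamma\quad\text{for all}\quad s<t. \tag{9}$$

If $\mathcal A_t$ is empty, the procedure stops. Otherwise it puts $m_t:=\inf_{P\in\mathcal A_t}\|h_P\|_*^2$ and chooses $P_t\in\mathcal A_t$ whose support function $h_t$ satisfies

$$\|h_t\|_*^2\le m_t+2^{-t}\gamma^2.$$

It then evaluates $a$ on $\mathcal N(P_t)$ and selects a point $x_t$ satisfying (4) with $P=P_t$.

*Step 2- The total movement is bounded.* Fix $S$, and put

$$v^2:=w(S)^2+2\gamma^2.$$

Suppose that rounds $1,\dots,T$ have been performed and that none of $x_1,\dots,x_T$ satisfies (6). Then $\operatorname{co}S\in\mathcal A_t$ for $t\le T+1$. Hence round $T+1$ is performed as well, and (8) gives

$$w(P_t)^2\le\|h_t\|_*^2\le v^2\quad\text{for all}\quad t\le T+1. \tag{10}$$

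Let $t\le T$. Both $P_t$ and $P_{t+1}$ belong to $\mathcal A_t$. Since $Y$ is convex and (9) is linear in $h_P$, the Minkowski average $\frac12(P_t+P_{t+1})$ belongs to $\mathcal A_t$ too. Its support function is $\frac12(h_t+h_{t+1})$. By the parallelogram law,

$$\|h_{t+1}-h_t\|_*^2\le2\|h_t\|_*^2+2\|h_{t+1}\|_*^2-4m_t\le2(m_{t+1}-m_t)+3\cdot2^{-t}\gamma^2.$$

Summing over $t$, we obtain

$$\sum_{t=1}^T\|h_{t+1}-h_t\|_*^2\le2v^2+3\gamma^2\le4v^2. \tag{11}$$

*Step 3- Each round causes a definite movement.* Fix $t\le T$, and put $u:=h_{t+1}-h_t$ and $\sigma:=\gamma/v$. By (4) and (9), $u(a_t)\ge2\gamma$. Jensen's inequality gives

$$\mathbb E\,h_{t+1}(a_t+\sigma Z)\ge h_{t+1}(a_t),$$

while subadditivity and (10) give

$$\mathbb E\,h_t(a_t+\sigma Z)\le h_t(a_t)+\sigma w(P_t)\le h_t(a_t)+\gamma.$$

Consequently, $\mathbb E\,u(a_t+\sigma Z)\ge\gamma$.

The function $u$ is positively homogeneous, and $\|a_t\|\le1$. Translating the Gaussian density and applying the Cauchy–Schwarz inequality, we find

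$$\gamma\le\sigma\,\mathbb E\,u(Z+a_t/\sigma)=\sigma\,\mathbb E\Big[u(Z)\,e^{\langle Z,a_t\rangle/\sigma-\|a_t\|^2/(2\sigma^2)}\Big]\le\sigma\,\big(\mathbb E\,u(Z)^2\big)^{1/2}e^{1/(2\sigma^2)}.$$

Together with (7), this yields

$$\|h_{t+1}-h_t\|_*^2\ge\gamma^2v^2e^{-v^2/\gamma^2}. \tag{12}$$

*Step 4- Counting.* From (11) and (12) we get $T\le4\gamma^{-2}e^{v^2/\gamma^2}$. Hence a point satisfying (6) is selected within $1+4\gamma^{-2}e^{v^2/\gamma^2}$ rounds. By (10), every polytope used up to and including that round has width at most $v$. Multiplying the number of rounds by the bound of Proposition 2.1, and recalling that $\delta\le\gamma\le1/2$, we obtain the assertion. $\square$

To apply Proposition 3.1, we have to turn the weak inequality (2) into one with a margin. This is done by Tseng's forward–backward–forward step [19].

*Proof of Theorem 1.1* For $z\in Y:=X\cap B$, put

$$x(z):=\Pi_X\big(z-\tfrac12A(z)\big),\qquad G(z):=z-x(z)-\tfrac12\big(A(z)-A(x(z))\big).$$

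The map $G$ is 4-Lipschitz, and one value of it costs two evaluations of $A$. Write $x=x(z)$. The characterization of the projection gives

$$\langle A(x),x-y\rangle\le2\langle G(z),x-y\rangle\quad\text{for all}\quad y\in X. \tag{13}$$

In particular, $x$ is an $\varepsilon$-solution if $\|G(z)\|\le\varepsilon/2$.

Since $\|G(z)-(z-x)\|\le\frac12\|z-x\|$, we have

$$\langle G(z),z-x\rangle\ge\tfrac12\|z-x\|^2\ge\tfrac29\|G(z)\|^2.$$

Applying (2) at the point $x$ and using (13), we deduce that

$$\max_{y\in K}\langle G(z),z-y\rangle\ge\tfrac29\|G(z)\|^2. \tag{14}$$

Now put

$$a(z):=\Pi_B\big(-2G(z)/\varepsilon\big),\qquad\gamma:=\varepsilon/100,\qquad\delta:=\gamma\varepsilon/8.$$

The map $a$ is $8/\varepsilon$-Lipschitz, hence $(\gamma,\delta)$-regular. The algorithm runs the procedure of Proposition 3.1 for $a$ on $Y$. It returns $x(z)$ as soon as it meets a point $z$ with $\|G(z)\|\le\varepsilon/2$.

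Choose a finite set $S\subseteq K$ with $K\subseteq S+\gamma B$ and $w(S)\le w(K,\gamma)+\gamma$. If $\|G(z)\|>\varepsilon/2$, then $a(z)=-G(z)/\|G(z)\|$, and (14) gives

$$\max_{y\in S}\langle a(z),y-z\rangle>\frac\varepsilon9-\gamma>8\gamma.$$

So the algorithm stops at the latest when it meets a point satisfying (6), and Proposition 3.1 gives the required bound. $\square$

## 4 The proofs of Theorem 1.2 and Corollary 1.3

Both lower bounds come from the following statement.

**Proposition 4.1** *There are absolute constants $c_1>0$ and $C_1\ge8$ with the following property. Let $S\subseteq\operatorname{co}K$ be a finite set of at least two points, whose mutual distances lie in $[\delta,\Delta]$, where $\delta\ge C_1\varepsilon$. Then every algorithm as in Theorem 1.2 makes, in the worst case, at least*

$$\frac16\exp\Big(c_1\frac{\log|S|}{\log(4\Delta/\delta)}\Big)-2$$

*evaluations.*

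The map in Step 2 follows the path constructions of Lin and Sternfeld [14] and of Hirsch, Papadimitriou and Vavasis [11]. Paths through mutually distant points were used by Rubinstein [17] in the Euclidean cube. Step 1 allows us to place a random path of this kind inside an arbitrary convex set.

*Proof* Put $\kappa:=1/100$ and $\rho:=1/40$.

*Step 1- A well spread random vector.* For nonempty $T\subseteq S$, let $r(T)$ be the larger of $\delta/4$ and the least radius of a ball containing $T$. Put

$$\lambda:=\frac{\log|S|}{2\log(4\Delta/\delta)},$$

and choose $T$ maximizing $|T|\,r(T)^{-\lambda}$. The value at $S$ is at least $|S|\Delta^{-\lambda}$, whereas the value at a singleton is $|S|^{1/2}\Delta^{-\lambda}$. Thus $|T|\ge2$ and $r:=r(T)\ge\delta/2$.

Let $y_0$ be the centre of the smallest ball containing $T$. It lies in $\operatorname{co}T$. Let $y$ be uniformly distributed on $T$, and put $e:=(y-y_0)/r\in B$. By maximality, a ball of radius $\theta r$ with $1/2\le\theta<1$ contains at most $\theta^\lambda|T|$ points of $T$.

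If $u\in B$ and $\langle u,e\rangle\ge\kappa$, then $\|e-\kappa u\|^2\le1-\kappa^2$. Also $1-\kappa\le\sqrt{1-\kappa^2}$. With $\pi:=\exp(-\kappa^2\lambda/2)$, it follows that

$$\mathbb P(\langle u,e\rangle\ge\kappa)\le\pi\quad\text{for all}\quad u\in B,\qquad\mathbb P(\|e\|\le1-\kappa)\le\pi. \tag{15}$$

*Step 2- A map attached to a path.* Given $e_1,\dots,e_n\in B$, put $e_0:=0$. Let $\Gamma:[0,n]\to H$ be the piecewise affine curve with $\Gamma(s)=e_s$ at the integers, extended by constants to $\mathbb R$. Put

$$d(x):=\operatorname{dist}(x,\Gamma([0,n])),\qquad J(x):=\{\tau\in[0,n]:\|x-\Gamma(\tau)\|\le1/10\}.$$

When $d(x)<\rho$, define

$$t(x):=\min_{\tau\in J(x)}\big(\tau+8\|x-\Gamma(\tau)\|\big).$$

Let $\sigma$ equal $1$ on $[0,\rho/3]$, equal $-3$ on $[2\rho/3,\rho]$, and be affine in between. Let $\varphi$ equal $1$ on $[0,2\rho/3]$ and decrease affinely to $0$ at $\rho$. Define

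$$f_n(x):=\begin{cases}\varphi(d(x))\,\Gamma\big(t(x)+\sigma(d(x))\big)&\text{if }d(x)<\rho,\\[2pt] 0&\text{otherwise.}\end{cases}$$

The values of $f_n$ lie in $\operatorname{co}\{e_0,\dots,e_n\}$. For $j\le n$, we denote by $f_j$ the map built in the same way from $e_1,\dots,e_j$.

Call the sequence *good* if $\|e_s\|\ge1-\kappa$ and $|\langle e_s,e_{s'}\rangle|\le\kappa$ for all distinct $s,s'\ge1$. For a good sequence we claim:

(α) $f_n$ is $L_0$-Lipschitz, where $L_0$ is an absolute constant;

(β) if $J(x)\subseteq[0,n-2]$, then $\|x-f_n(x)\|\ge\rho/3$;

(γ) if $0\le j\le n-3$, and either $\|x\|>2$ or $\langle x,e_s\rangle<1/3$ for all $s>j$, then $J(x)\subseteq[0,j+1]$ and $f_n(x)=f_{j+3}(x)$.

By diagonal dominance of the Gram matrix, a linear combination of at most four of $e_1,\dots,e_n$ has norm at least $0.97$ times its largest coefficient in absolute value. We use this to show that

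$$\|\Gamma(\tau)-\Gamma(\tau')\|\ge\tfrac14\min\{1,\tau-\tau'\}\quad\text{for}\quad0\le\tau'<\tau\le n, \tag{16}$$

$$\|\Gamma(\tau)-\mu\,\Gamma(\tau')\|\ge\tfrac14\quad\text{for}\quad2\le\tau\le n,\quad\tau'\le\tau-2,\quad\mu\in[0,1]. \tag{17}$$

For (16), put $s:=\lceil\tau\rceil-1$ and $\xi:=\tau-s$. If $\tau'\ge s$, the coefficient of $e_{s+1}$ is $\tau-\tau'$. Otherwise, put $\eta:=\min\{1,s-\tau'\}$. The coefficients of $e_{s+1}$ and $e_s$ are then $\xi$ and $\eta-\xi$. One of them has absolute value at least $(\xi+\eta)/3\ge\min\{1,\tau-\tau'\}/3$.

For (17), take an integer $s$ nearest to $\tau$. The coefficient of $e_s$ is at least $1/2$.

*Proof of* (α). Let $d=d(x)<\rho$, and let $\Gamma(\tau_0)$, with $\tau_0\in[0,n]$, be a point of the curve nearest to $x$. For $\tau\in J(x)$, put $D_\tau:=\|x-\Gamma(\tau)\|$. We have $\|\Gamma(\tau)-\Gamma(\tau_0)\|\le1/8$, so (16) gives $|\tau-\tau_0|\le4(D_\tau+d)$. Hence

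$$\tau+8D_\tau\ge\tau_0+4(D_\tau-d)\ge\tau_0.$$

Comparing with the value at $\tau_0$, we obtain

$$\tau_0\le t(x)\le\tau_0+8d\le\tau_0+\tfrac15, \tag{18}$$

and we see that every minimizing $\tau$ has $D_\tau\le3d$. Such a $\tau$ belongs to $J(x')$ whenever $\|x-x'\|\le\rho$. Therefore $t$ is locally 8-Lipschitz on $\{d<\rho\}$. Since $\Gamma$ is 2-Lipschitz with values in $B$, and $\varphi(\rho)=0$, assertion (α) follows.

*Proof of* (β). If $d\ge\rho/3$ and $f_n(x)$ lies on the curve, there is nothing to prove. This covers the cases $d\ge\rho$ and $\rho/3\le d\le2\rho/3$.

Let $2\rho/3<d<\rho$. If $\tau_0\le2$, then $f_n(x)=0$ by (18), and this point lies on the curve. If $\tau_0>2$, then (17) and (18) give $\|x-f_n(x)\|\ge1/4-\rho$.

Finally, let $d<\rho/3$. Then $f_n(x)=\Gamma(t(x)+1)$ and $\tau_0+1\le t(x)+1\le n$. By (16), $\|x-f_n(x)\|\ge1/4-\rho$ again.

*Proof of* (γ). Suppose that $\tau\in J(x)$ and $\tau>j+1$, and let $s$ be an integer nearest to $\tau$. Then $s>j$, $\|x\|\le2$, and

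$$\langle x,e_s\rangle\ge\tfrac12(1-\kappa)^2-\kappa-\tfrac1{10}>\tfrac13,$$

contrary to the assumption. Hence $J(x)\subseteq[0,j+1]$. If $d(x)\ge\rho$, both maps vanish at $x$. Otherwise $d(x)$ and $t(x)$ are unchanged when the curve is cut at $j+3$, and $t(x)+1<j+3$ by (18). This proves (γ).

*Step 3- The hard operators.* Let $e_1,\dots,e_n$ be independent copies of $e$. By (15), the sequence is good with probability at least $1-n^2\pi$. For a good sequence, put

$$\Phi(z):=y_0+r f_n\Big(\frac{z-y_0}{r}\Big),\qquad A(z):=\frac{z-\Phi(z)}{1+L_0}.$$

The operator $A$ is 1-Lipschitz. Since $\Phi(z)\in\operatorname{co}K$ and $\langle A(z),z-\Phi(z)\rangle\ge0$, the set $K$ is a test set for $A$.

We use the coordinate $x=(z-y_0)/r$, in which evaluating $A$ amounts to evaluating $f_n$. Take $C_1:=241(1+L_0)$. Then $\|x-f_n(x)\|\ge\rho/3$ implies $\|A(z)\|>\varepsilon$.

*Step 4- The path cannot be followed quickly.* Consider an algorithm that makes $q-1$ evaluations, and regard its output as the $q$-th query. Put $n:=3q+3$.

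Run the algorithm in an auxiliary experiment in which the $i$-th query $x_i$ is answered using $f_{3i}$ in place of $f_n$. In this experiment, $x_i$ depends only on the random choices of the algorithm and on the vectors $e_s$ with $s\le3i-3$. By (15), outside an event of probability at most $qn\pi$, each $x_i$ satisfies the assumption of (γ) with $j=3i-3$.

If this happens and the sequence is good, then (γ) shows that the auxiliary run coincides with the true run. By (β), the output is then not an $\varepsilon$-solution.

The algorithm succeeds with probability at least $1/2$ for every good sequence. Therefore

$$\tfrac12(1-n^2\pi)\le qn\pi\le n^2\pi,$$

so that $n\ge\frac12\pi^{-1/2}$. This is the assertion, with $c_1=\kappa^2/8$. $\square$

*Proof of Theorem 1.2* Apply Proposition 4.1 with $\delta=C_1\varepsilon$, $\Delta=2$, and a largest $\delta$-separated subset $S$ of $\operatorname{co}K$. If $S$ is a singleton, the stated bound is trivial. $\square$

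*Proof of Corollary 1.3* The upper bounds in (a) and (b) follow directly from Theorem 1.1.

For the lower bound in (a), put $\delta:=C_1\varepsilon$. Let $K$ be a ball of radius $2\delta$, centred at the origin, in a subspace of dimension $k:=\lfloor w^2/(4\delta^2)\rfloor$. Then $w(K)\le w$. By comparison of volumes, $K$ contains a $\delta$-separated set of at least $2^k$ points. Apply Proposition 4.1 with $\Delta=4\delta$.

For the lower bound in (b), let $K$ consist of $m$ orthonormal vectors, and put $k:=\lfloor(C_1\varepsilon)^{-2}\rfloor$. The proportion of $k$-subsets of $K$ that meet a given one in more than $k/2$ elements is at most $2^k(k/m)^{k/2}$. A greedy choice therefore gives at least

$$(m/4k)^{k/2}\ge m^{k/6}$$

subsets, any two of which share at most $k/2$ elements. The mutual distances of their barycentres lie in $[k^{-1/2},\sqrt2\,k^{-1/2}]$, and Proposition 4.1 applies.

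In (c), the lower bound follows from Theorem 1.2. For the upper bound, apply (G2) to a maximal $t$-separated subset of $K$. For every $\eta>0$ this gives

$$w(K,t)\le C\int_0^2\sqrt{\mathcal E(K,\max\{s,t\})}\,ds=O\big(t^{1-(\alpha+\eta)/2}\big)\quad\text{as}\quad t\to0.$$

The same estimate holds for each isometric copy of $K$, and Theorem 1.1 concludes the proof. $\square$

## 5 The proof of Theorem 1.4

*Step 1- A direction for each player.* Put

$$u_i(x):=\Pi_{F_i(x_{-i})}(x_i)-x_i,\qquad d_i(x):=\|u_i(x)\|.$$

Let $\chi$ vanish on $[0,\gamma]$, equal 1 on $[2\gamma,+\infty[$, and be affine in between. With $\chi_i:=\chi(d_i(x))$, define

$$b_i(x):=(1-\chi_i)\,g_i(x)+\chi_i\,\frac{u_i(x)}{d_i(x)},$$

where the last term is zero if $\chi_i=0$. Then $\|b_i\|\le1$. We claim that (3) holds as soon as

$$\langle b_i(x),y_i-x_i\rangle<\gamma\quad\text{for all}\quad i\in I,\quad y_i\in K_i. \tag{19}$$

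Let $y_i$ belong to the nonempty set $F_i(x_{-i})\cap K_i$. The characterization of the projection gives $\langle u_i(x),y_i-x_i\rangle\ge d_i(x)^2$. Moreover, $d_i(x)>\gamma$ whenever $\chi_i>0$. Hence (19) yields

$$(1-\chi_i)\langle g_i(x),y_i-x_i\rangle+\chi_i\gamma<\gamma.$$

It follows that $\chi_i<1$, so $d_i(x)<2\gamma$, and that $\langle g_i(x),y_i-x_i\rangle<\gamma$. By (ii), the claim is proved.

*Step 2- Linearizing the maximum over the players.* In the Hilbert sum of the spaces $\mathbb R\times H_i$, consider the convex set

$$Y:=\Big\{\tfrac12(\lambda_i,z_i)_{i\in I}:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ z_i\in\lambda_iX_i\Big\}.$$

It is contained in the unit ball. Fix points $o_i\in X_i$, and put $\tau:=\gamma/(8N)$. To $\zeta=\frac12(\lambda_i,z_i)_i\in Y$ we associate the multistrategy $x=x(\zeta)$ given by

$$x_i:=\frac{z_i+\tau o_i}{\lambda_i+\tau}\in X_i.$$

The map $\zeta\mapsto x(\zeta)$ is $C/\tau$-Lipschitz, and $\|z_i-\lambda_ix_i\|\le2\tau$. Define

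$$a(\zeta):=\frac1{\sqrt{2N}}\big(-\langle b_i(x),x_i\rangle,\ b_i(x)\big)_{i\in I}.$$

Then $\|a\|\le1$.

For $y_i\in X_i$, let $\hat y_i\in Y$ have $i$-th component $\frac12(1,y_i)$ and all other components zero. We have

$$2\sqrt{2N}\,\langle a(\zeta),\hat y_i-\zeta\rangle=\langle b_i(x),y_i-x_i\rangle-\sum_{j\in I}\langle b_j(x),z_j-\lambda_jx_j\rangle\ge\langle b_i(x),y_i-x_i\rangle-\frac\gamma4. \tag{20}$$

*Step 3- Regularity.* Let two nonempty closed convex subsets of the unit ball be at Hausdorff distance $h$. Let $y,y'$ be the projections onto them of a point $x$ of that ball. Then

$$\langle x-y,y'-y\rangle\le2h,\qquad\langle x-y',y-y'\rangle\le2h,$$

and addition gives $\|y-y'\|^2\le4h$. By (iii), it follows that

$$\|u_i(x)-u_i(x')\|\le2\|x-x'\|+2\sqrt{L\|x-x'\|}.$$

Furthermore, $b_i$ is a $C/\gamma$-Lipschitz function of the pair $(g_i,u_i)$. Put $\gamma':=\gamma/(100\sqrt N)$. These estimates show that $a$ is $(\gamma',\delta)$-regular with $\delta:=(\gamma/(NL))^{C}$, for a sufficiently large absolute constant $C$.

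*Step 4- Conclusion.* The algorithm runs the procedure of Proposition 3.1 for $a$, with parameters $\gamma'$ and $\delta$, and lists the multistrategies $x(\zeta)$.

Given the sets $K_i$, choose finite sets $S_i\subseteq K_i$ which are $\gamma/2$-dense in $K_i$ and satisfy $w(S_i)\le w+1$. Put

$$S:=\{\hat y_i:\ i\in I,\ y_i\in S_i\}.$$

By (G3), $w(S)^2\le C(w^2+\log2N)$. Within the number of steps stated in the theorem, the procedure therefore meets a point $\zeta$ with $\langle a(\zeta),\hat y-\zeta\rangle\le8\gamma'$ for all $\hat y\in S$. By (20),

$$\langle b_i(x),y_i-x_i\rangle\le16\sqrt{2N}\,\gamma'+\frac\gamma4<\frac\gamma2\quad\text{for all}\quad i\in I,\quad y_i\in S_i.$$

Since $S_i$ is $\gamma/2$-dense in $K_i$, inequality (19) follows. $\square$

## 6 Final remarks

(a) Under the assumptions of Theorem 1.1, an exact solution lies in the compact set $\overline{\operatorname{co}}\,K$. Indeed, (HS) applied to $-G$ on this set gives a point $z$ with $\langle G(z),z-y\rangle\le0$ for all $y\in K$. By (14), $G(z)=0$. Hence $x(z)=z$, and (13) shows that $z$ is a solution.

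(b) The hard operators of Sect. 4 satisfy Ricceri's strict inequality (1) with $K^{(1)}=K$ and $K^{(2)}=\overline{\operatorname{co}}\,K$. This is because $z\ne\Phi(z)$ outside the latter set.

(c) Compactness is the exact limit of Theorem 1.1. The proof of Proposition 4.1 uses only finitely many points of $K$. If $K\subseteq B$ is not relatively compact, it contains arbitrarily large $\delta$-separated sets for some fixed $\delta>0$. For small $\varepsilon$, no finite number of evaluations then suffices for all 1-Lipschitz operators having a finite test set inside $K$.

(d) For every compact $K\subseteq B$ one has $w(K,t)^2\le2\,\mathcal E(K,t)$. Thus Theorems 1.1 and 1.2 always bound the logarithm of the cost from both sides in terms of the entropy of $K$, at scales proportional to $\varepsilon$. For sets of small entropy, such as those of order $\alpha<2$, these two bounds need not match, and we do not determine the exact order there. Nor do we know whether the factor $\log(1/\varepsilon)$ in Corollary 1.3 (a) and (b) can be removed. When $w\ge1$, it comes only from Proposition 2.1.

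(e) Theorem 1.4 is not a generalization of the existence theorem of [5]. It needs neither interior points nor finite-dimensional sets, but its constraints are Lipschitz rather than merely lower semicontinuous, and its conclusion is approximate. The Hilbert structure is also used throughout, through Gaussian measures and Kirszbraun's theorem.
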